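# ŁOJASIEWICZ INEQUALITIES, APPROXIMATE STARSHAPEDNESS AND GENERIC SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $S$ be a closed subset of $\mathbb R^n$ on which every polynomial satisfies, at every point, a two-sided Łojasiewicz gradient inequality with some exponent. It is shown that, for each $m$, $S$ is a manifold of class $C^m$ around every point of a dense open subset. Moreover, its Hausdorff dimension is an integer $d$, and it is covered by countably many Lipschitz graphs of dimension $d$. No definability is assumed. A Sard theorem and regularity results for marginal functions over such sets are also obtained. Smoothness of class $C^\infty$ may fail everywhere.

**Key words:** *approximate starshapedness, Łojasiewicz inequality, marginal function, nonsmooth analysis, Sard theorem, semismoothness*

**Mathematics Subject Classification:** *49J52, 26D10, 28A75, 90C31*

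## 1 Introduction

This paper deals with the regularity that pointwise subgradient inequalities impose on closed sets and lower semicontinuous functions. Semismoothness ([18]) and submonotonicity ([21]) are properties of that kind. Ngai and Penot ([19]) freed them from Lipschitz assumptions, with indicator functions and optimal value functions in view, and related them to approximate starshapedness. They looked for conditions under which subdifferentials coincide, and they stressed how hard it can be to decide whether a marginal function is locally Lipschitzian. Such questions are now usually settled by assuming definability in an o-minimal structure. It provides stratifications of class $C^m$ ([8]), semismoothness of Lipschitzian functions ([4]), a Sard theorem ([15]) and smooth behavior of generic minimizers ([9]). It also provides the Łojasiewicz gradient inequality ([3, 5, 16, 17]), on which the convergence analysis of many algorithms rests ([2]). Here we ask how much of this geometry is forced by the inequality itself.

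For a single function little can be expected, since the squared distance to an arbitrary closed set satisfies the inequality (see [10], and [6] for characterizations). But a constraint set or a regularizer is meant to be combined with many objectives. We therefore require the inequality for all polynomial objectives, with constants and exponents that depend on the polynomial and on the point. In Theorem 6.2 we show that a closed set with this property is a $C^m$ manifold on a dense open subset, for every $m$. It also has integer dimension and carries a filtration by closed rectifiable sets of increasing dimensions. To our knowledge, no converse of this kind to the theorems of Łojasiewicz and Kurdyka was known.

For functions we obtain two results. Under a properness assumption, marginal functions with polynomial data over such a set are locally Lipschitzian on their domain, off countably many Lipschitz hypersurfaces. They are semismooth almost everywhere on it, and the usual subdifferentials coincide almost everywhere (Theorem 5.2). Next, suppose that all polynomial perturbations of a lower semicontinuous function $f$ satisfy the inequality. Then its conjugate is $C^m$ on a dense open subset of the interior of its domain. The same holds for $f$ on any open set where it is everywhere Fréchet subdifferentiable (Theorem 5.5).

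Our starting point is that the approximate starshapedness of [19], applied to a distance function, yields a Łojasiewicz inequality for a quadratic objective. Proposition 3.1 goes the other way: inequalities with arbitrary exponents produce a starshapedness inequality with a fixed constant. This gives the first-order structure. Semismoothness cannot give higher regularity, since it holds for all $C^1$ functions (see [12] for what it does imply). That regularity comes from polynomials which detect oscillations along a line.

Some limits should be stated. We work in finite dimensions. We use the two-sided inequality of [3, 5], and do not treat the weaker one-sided form of [2]. Finally, neither smoothness of class $C^\infty$ nor a locally finite stratification can be obtained (Examples 6.3 and 6.4).

## 2 Preliminaries

The Euclidean norm is $|\cdot|$ and $B(x,\rho)$ is an open ball. For a symmetric positive definite matrix $Q$ we set $|h|_Q:=\langle Qh,h\rangle^{1/2}$. The indicator function and the distance function of a nonempty closed set $S\subset\mathbb R^n$ are $\iota_S$ and $d_S$. The Fréchet and the limiting subdifferentials are $\partial^-$ and $\partial$, and $f^*$ is the Fenchel conjugate of $f$. The normal cone $N(S,y):=\partial\iota_S(y)$ has a closed graph. Our reference for these notions is [20]. Subintervals and segments are always nondegenerate.

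**Definition 2.1.** A proper lower semicontinuous function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ satisfies a *Łojasiewicz inequality* at $x\in\operatorname{dom}f$ if there exist $c,\theta,\delta>0$ such that
$$|y^*|\ge c\,|f(y)-f(x)|^\theta\quad\text{whenever } y\in B(x,\delta),\ |f(y)-f(x)|<\delta,\ y^*\in\partial f(y).\tag{2.1}$$
It is *stably Łojasiewicz* if $f+p$ satisfies such an inequality at each point of $\operatorname{dom}f$, for each polynomial $p$. A nonempty closed set $S$ is a *Łojasiewicz set* if $\iota_S$ is stably Łojasiewicz.

We do not require $\theta<1$. Thus an inequality $\psi'(|f(y)-f(x)|)\,|y^*|\ge1$ of Kurdyka's type, with $\psi$ concave and $\psi(0)=0$, implies (2.1) with $\theta=1$, because $s\psi'(s)\le\psi(s)$. By [5], definable lower semicontinuous functions are stably Łojasiewicz.

A point $y\in S$ is *stationary* for $p$ if $-\nabla p(y)\in N(S,y)$. Local minimizers of $p$ on $S$ are stationary.

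**Lemma 2.2.** *Let $K$ be a compact subset of a Łojasiewicz set $S$, let $p$ be a polynomial and let $r\in\mathbb R$. There is an integer $j\geq 1$ such that*
$$d(-\nabla p(y),N(S,y))\ge|p(y)-r|^j\quad\text{whenever } y\in K,\ |p(y)-r|\le1/j.$$
*In particular, $p$ takes finitely many values at the stationary points lying in $K$.*

*Proof.* We have $\partial(p+\iota_S)=\nabla p+N(S,\cdot)$. Cover $K\cap p^{-1}(r)$ by finitely many open balls, centered in this set, on which (2.1) holds. On the rest of $K$, $|p-r|$ is bounded away from $0$. Any large $j$ is then suitable. It follows that no $r$ is an accumulation point of the stationary values. □

Given a polynomial map $P:\mathbb R^n\to\mathbb R^k$ and $y\in S$, we set
$$N_P(y):=\{w\in\mathbb R^k:\ P'(y)^\top w\in N(S,y)\}.$$
The point $y$ is *$P$-critical* if $N_P(y)\ne\{0\}$, and then $P(y)$ is a *critical value* of $P$ on $S$. The $P$-critical points form a closed set. At the other points, Mordukhovich's criterion applies.

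**Theorem 2.3** ([20, Thm 9.43, Ex. 9.44]). *If $S$ is closed and $x\in S$ is not $P$-critical, there exist $\kappa,\rho>0$ with the following property. For $y\in S\cap B(x,\rho)$ and $u\in B(P(y),\rho)$, there is $y'\in S$ with $P(y')=u$ and $|y'-y|\le\kappa|u-P(y)|$.*

A *Lipschitz graph of dimension $j$* is the graph of a Lipschitzian map from a $j$-dimensional subspace into a complementary subspace. We call a set *countably $j$-Lipschitzian* if it is a countable union of sets on each of which some linear map onto $\mathbb R^j$ is bi-Lipschitzian. Since Lipschitzian maps can be extended, this means that the set is covered by countably many Lipschitz graphs of dimension $j$.

## 3 Starshapedness and Critical Values

According to [19, Def. 6.1], $f$ is *approximately starshaped* at $x$ if, for each $\varepsilon>0$, all $y$ near $x$ and all $t\in[0,1]$,
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)|y-x|.$$
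Taking $f=d_S$ and $x,y\in S$, and letting $t\to1$, one gets
$$\langle y^*,x-y\rangle\le\varepsilon|y^*||x-y|\qquad\forall y^*\in N(S,y).\tag{3.1}$$
With an absolute value on the left, this is the inequality which defines the semismooth\* sets of [11]. For $\varepsilon<1$, (3.1) is equivalent to
$$d(x-y,N(S,y))\ge(1-\varepsilon^2)^{1/2}|x-y|,$$
which is (2.1) for $\frac12|\cdot-x|^2+\iota_S$, with $\theta=1/2$. The next result recovers an inequality of this type, for all polynomial images of $S$, from arbitrary exponents.

**Proposition 3.1.** *Let $K$ be a compact subset of a Łojasiewicz set $S$, let $P:\mathbb R^n\to\mathbb R^k$ be polynomial and let $a\in\mathbb R^k$. For each $Q$ in a dense open set of positive definite matrices there exist $\varepsilon\in(0,1)$ and $\delta>0$ such that*
$$|\langle w,P(y)-a\rangle|\le\varepsilon\,|w|_{Q^{-1}}\,|P(y)-a|_Q\tag{3.2}$$
*whenever $y\in K$, $|P(y)-a|<\delta$ and $w\in N_P(y)$.*

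*Proof.* Put $p_Q:=\frac12|P-a|_Q^2$, so that $\nabla p_Q(y)=P'(y)^\top Q(P(y)-a)$. Let $A_j$ be the set of positive definite $Q$ such that, for both signs,
$$d(\pm\nabla p_Q(y),N(S,y))\ge|P(y)-a|^j\quad\text{whenever } y\in K,\ |P(y)-a|<1/j.$$
These sets are relatively closed. By Lemma 2.2, applied to $\pm p_Q$ with $r=0$, they cover the positive definite cone. By Baire's theorem, the union of their interiors is dense.

Suppose $A_j$ contains the closed ball with center $Q$ and radius $\rho>0$ for the operator norm. Let $y\in K$ be such that $h:=P(y)-a$ satisfies $0<|h|<1/j$, and let $w\in N_P(y)\setminus\{0\}$. We claim that
$$|Qh-\lambda w|>\rho|h|\qquad\forall\lambda\in\mathbb R.$$
Otherwise there is a symmetric matrix $H$, a multiple of a reflection or of the identity, with $\|H\|\le\rho$ and $(Q+H)h=\lambda w$. Then one of the vectors $\pm\nabla p_{Q+H}(y)$ lies in $N(S,y)$, although $Q+H\in A_j$. This proves the claim. Consequently
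$$|h|_Q^2-\frac{\langle w,h\rangle^2}{|w|^2_{Q^{-1}}}=\min_\lambda|Qh-\lambda w|^2_{Q^{-1}}\ge\frac{\rho^2}{\|Q\|^2}|h|_Q^2,$$
which gives (3.2) with $\delta=1/j$. □

We call $(Q,\varepsilon,\delta)$ *admissible at $a$* if it has the property of Proposition 3.1 and has rational entries. There are countably many such triples. The matrices occurring in the triples admissible at $a$ are dense in the positive definite cone. The set of points $a$ at which a given triple is admissible is closed.

The next proof uses a cone argument familiar from the study of monotone operators ([22]).

**Theorem 3.2.** *Let $S$ be a Łojasiewicz set and let $P:\mathbb R^n\to\mathbb R^k$, $k\ge1$, be polynomial. The set of critical values of $P$ on $S$ is countably $(k-1)$-Lipschitzian.*

*Proof.* It suffices to consider the critical points in a compact set $K\subset S$. For each corresponding value $a$, choose $y_a\in K$ with $P(y_a)=a$, a triple $(Q,\varepsilon,\delta)$ admissible at $a$, and $w_a\in N_P(y_a)$ with $|w_a|_{Q^{-1}}=1$.

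Split these values into countably many sets $A$ such that the triple is constant on $A$, the diameter of $A$ is less than $\delta$, and $|w_a-w|_{Q^{-1}}\le(1-\varepsilon)/2$ on $A$ for some fixed $w$ with $|w|_{Q^{-1}}=1$. For $a,b\in A$, (3.2) with $y=y_b$ yields
$$|\langle w,b-a\rangle|\le\tfrac{1+\varepsilon}2\,|b-a|_Q.$$
Hence the $Q$-orthogonal projection onto the hyperplane $\{h:\langle w,h\rangle=0\}$ is bi-Lipschitzian on $A$. □

**Definition 3.3.** The *rank* of $S$ at $y$ is the largest $k\ge0$ such that $y$ is not $T$-critical for some linear map $T:\mathbb R^n\to\mathbb R^k$. We denote by $\Sigma_j$ the closed set of points of $S$ of rank at most $j$.

**Corollary 3.4.** *If $S$ is a Łojasiewicz set, then $\Sigma_j$ is countably $j$-Lipschitzian for $0\le j\le n$.*

*Proof.* The set $\Sigma_j$ is countably $n$-Lipschitzian. Let $k>j$ and let a linear map $T$ onto $\mathbb R^k$ be bi-Lipschitzian on some $E\subset\Sigma_j$. All points of $E$ are $T$-critical. By Theorem 3.2, $T(E)$ is a countable union of sets $A_i$ on which linear maps $T_i$ onto $\mathbb R^{k-1}$ are bi-Lipschitzian. Then $T_i\circ T$ is bi-Lipschitzian on $E\cap T^{-1}(A_i)$. We conclude by descending induction on $k$. □

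## 4 Non-oscillation and Smoothness

Higher regularity will come from a property of functions of one variable.

**Definition 4.1.** A continuous function $\psi$ on an open interval $J$ is *non-oscillating* if, for each polynomial $\pi$ and each $t\in J$, there is $\delta>0$ such that $\psi-\pi\ge0$ on $(t,t+\delta)$ or $\psi-\pi\le0$ on $(t,t+\delta)$.

Agronsky, Bruckner, Laczkovich and Preiss ([1]) proved that a continuous function which meets each polynomial of degree at most $m$ finitely often is $(m+1)$-convex or $(m+1)$-concave on some interval. Proposition 4.3 is a variant of their theorem. We prove it because our assumption bears on signs, not on zeros.

**Lemma 4.2.** *Let $\psi$ be non-oscillating on $J$, let $l\ge0$ and $c\in\mathbb R$. Suppose the distributional derivative $\psi^{(l)}$ is continuous, or is nondecreasing and right continuous. If $H(t):=\psi^{(l)}(t)-ct$ is not nondecreasing on $J$, then it is nonincreasing on some subinterval.*

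*Proof.* The function $H$ is right continuous and has left limits $H(t-)\le H(t)$. Let $E$ be the set of $t$ such that $H(s)<H(t)$ for all $s>t$ close to $t$. We note that
$$a<b,\quad H(a)>H(b)\quad\Longrightarrow\quad E\cap[a,b)\ne\varnothing.\tag{4.1}$$
Indeed, by upper semicontinuity there is a largest $t\in[a,b]$ with $H(t)\ge H(a)$, and it belongs to $E$. Thus the closure $\Gamma$ of $\{(t,H(t)):t\in E\}$ in $J\times\mathbb R$ is nonempty.

For $s>t$, set $R(t,\lambda,s):=H(s)-\lambda$ if $l=0$, and otherwise
$$R(t,\lambda,s):=\int_t^s\frac{(s-\tau)^{l-1}}{(l-1)!}\,(H(\tau)-\lambda)\,d\tau.$$
The function $R$ is continuous. By Taylor's formula, $R(t,\lambda,\cdot)$ differs from $\psi$ by a polynomial. Baire's theorem in $\Gamma$ therefore gives $\delta>0$ and an open set $V$ meeting $\Gamma$ such that $R(t,\lambda,s)$ has one and the same weak sign for all $(t,\lambda)\in\Gamma\cap V$ and $s\in J\cap(t,t+\delta)$. There is $t_0\in E$ with $(t_0,H(t_0))\in V$, so that this sign is $R\le0$.

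Choose $b\in J\cap(t_0,t_0+\delta)$ such that $H<H(t_0)$ on $(t_0,b]$ and the closure of the graph of $H$ over $[t_0,b]$ lies in $V$. We show that $H$ is nonincreasing on $(t_0,b)$.

Suppose $t_0<a_1<a_2<b$ and $H(a_1)<H(a_2)$. The number $\lambda:=\inf_{[t_0,a_2]}H$ is smaller than both $H(t_0)$ and $H(a_2)$. Since $\tau\mapsto H(\tau-)$ is lower semicontinuous, there is a smallest $t\in(t_0,a_2]$ with $H(t-)=\lambda$, and $H>\lambda$ on $[t_0,t)$. By (4.1), points of $E$ approach $t$ from the left. Hence $(t,\lambda)\in\Gamma\cap V$. For $s$ slightly larger than $a_2$ we have $H\ge\lambda$ on $[t,s]$ and $H>\lambda$ on $[a_2,s]$. Thus $R(t,\lambda,s)>0$, a contradiction. □

When $\psi^{(l)}$ is continuous, the lemma also applies to $-\psi$. In that case "nondecreasing" and "nonincreasing" may be interchanged.

**Proposition 4.3.** *A locally Lipschitzian non-oscillating function $\psi$ is, for each $m$, of class $C^m$ on some subinterval.*

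*Proof.* We show by induction that $\psi^{(m)}$ is Lipschitzian on some open interval $J$. This holds for $m=0$. Suppose it holds for $m$, and let $G:=\psi^{(m+1)}\in L^\infty(J)$. Set
$$R(t,\lambda,s):=\int_t^s\frac{(s-\tau)^m}{m!}\,(G(\tau)-\lambda)\,d\tau\qquad(s>t).$$
This function is continuous and is nonincreasing in $\lambda$.

For each $t$, choose $\lambda(t)$ between the essential lower and upper limits of $G$ at $t$. By non-oscillation and Baire's theorem, there are an open subinterval $J'$ and a dense subset $E$ of $J'$ such that $R(t,\lambda(t),s)$ has one weak sign for all $t\in E$ and $s\in J'$ with $s>t$. Changing $\psi$ into $-\psi$ if necessary, we assume that it is nonnegative.

Let $t\in J'$ be a Lebesgue point of $G$ and let $c<G(t)$. The function $\tau\mapsto\psi^{(m)}(\tau)-c\tau$ is nonincreasing on no neighborhood of $t$. By Lemma 4.2, each such neighborhood contains an open interval on which $G\ge c$ almost everywhere. A point $t'\in E$ in that interval satisfies $\lambda(t')\ge c$, hence $R(t',c,s)\ge0$. Letting $t'\to t$ and $c\to G(t)$, we get
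$$\int_0^h(h-\sigma)^m\,(G(t+\sigma)-G(t))\,d\sigma\ge0$$
for almost every $t\in J'$ and all $h>0$ with $t+h\in J'$. The mollifications of $G$ inherit this inequality. Dividing by $h^{m+2}$ and letting $h\to0$ shows that they are nondecreasing. So $G$ has a nondecreasing right continuous representative on $J'$.

For large $c$, the function $G(t)-ct$ is not nondecreasing. By Lemma 4.2 it is nonincreasing on a subinterval, and there $G$ is Lipschitzian. □

We pass to several variables by finite differences. Related arguments appear in [7] and, for definable functions, in [13].

**Lemma 4.4.** *Let $\mu$ be continuous on an open set $U\subset\mathbb R^k$. Suppose each segment in $U$ contains a segment on which $\mu$ is of class $C^{m+1}$. Then $\mu$ is of class $C^m$ on a dense open subset of $U$.*

*Proof.* Fix an open ball $B\subset U$. Consider the open set of pairs $(a,e)$ with $e\ne0$ and $a,a+e\in B$. For an interval $J\subset[0,1]$ with rational endpoints and $j\in\mathbb N$, let $A_{J,j}$ consist of the pairs such that
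$$|\Delta_{he}^{m+1}\mu(a+te)|\le jh^{m+1}\quad\text{whenever } h>0,\ [t,t+(m+1)h]\subset J,$$
where $\Delta_b\mu(u):=\mu(u+b)-\mu(u)$. These sets are relatively closed and cover all the pairs. So one of them has an interior point $(a_0,e_0)$.

Let $t_0$ be the midpoint of the corresponding $J$. For $u$ near $a_0+t_0e_0$ and $e$ near $e_0$, we have $(u-t_0e,e)\in A_{J,j}$. Letting $h\to0$, we see that the distributions $\langle e,\nabla\rangle^{m+1}\mu$ are bounded on a fixed ball $B'\subset B$, for all $e$ in an open set. For these $e$, the powers $\langle e,\cdot\rangle^{m+1}$ span the homogeneous polynomials of degree $m+1$. Thus all derivatives of $\mu$ of order $m+1$ are bounded on $B'$, and $\mu$ is of class $C^m$ there. □

## 5 Marginal Functions and Lower Semicontinuous Functions

The following lemma connects the two preceding sections. Its point is that a square dominates a cube, so that a polynomial can act as an exact penalty for a line.

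**Lemma 5.1.** *Let $K$ be a compact subset of a Łojasiewicz set $S$, let $F:\mathbb R^n\to\mathbb R^k$ and $g:\mathbb R^n\to\mathbb R$ be polynomial, and let*
$$\mu(u):=\inf\{g(y):y\in K,\ F(y)=u\}.$$
*Suppose $\mu$ is finite and Lipschitzian on an open set $U$, and that for $u\in U$ the minimizers lie in the interior of $K$ relative to $S$. Then, for each $m$, $\mu$ is of class $C^m$ on a dense open subset of $U$.*

*Proof.* By Proposition 4.3 and Lemma 4.4, it suffices to show that $\mu$ is non-oscillating along lines. After an isometry of $\mathbb R^k$, write $u=(t,u')$ and $F=(F_1,F_2)$ accordingly, the line being $u'=0$. Let $\pi$ be a polynomial and put $h(u):=\mu(u)-\pi(t)$. Suppose $h(\cdot,0)$ takes both signs arbitrarily close to the right of $t_0$, where $(t_0,0)\in U$. Then there are intervals $(a_i,b_i)$, tending to $t_0$, on which $h(\cdot,0)<0$ and at whose endpoints it vanishes.

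Consider the polynomial
$$p:=|F_2|^2+(g-\pi\circ F_1)^3.$$
Its minimum over $K\cap F^{-1}(u)$ is $\Phi(u):=|u'|^2+h(u)^3$. Let $L$ be a Lipschitz constant of $h$ near $(t_0,0)$, and put
$$\ell_i:=b_i-a_i,\qquad C_i:=[a_i,b_i]\times\{|u'|\le\ell_i\}.$$
We have $|h|\le2L\ell_i$ on $C_i$, and $|h|\le L|u'|$ when $t\in\{a_i,b_i\}$. Hence $\Phi\ge0$ on the boundary of $C_i$ as soon as $8L^3\ell_i\le1$. Since $\Phi$ takes negative values on $C_i$, it has a local minimizer $u_i$ with
$$-8L^3\ell_i^3\le\Phi(u_i)<0.$$
A minimizer $y_i$ in the definition of $\mu(u_i)$ is then a local minimizer of $p$ on $S$, and $p(y_i)=\Phi(u_i)$. So $p$ has infinitely many stationary values on $K$, in contradiction with Lemma 2.2. □

**Theorem 5.2.** *Let $S$ be a Łojasiewicz set, and let $F:\mathbb R^n\to\mathbb R^k$, $k\ge1$, and $g:\mathbb R^n\to\mathbb R$ be polynomial. Suppose that the sets $K_r:=\{y\in S:|F(y)|\le r,\ g(y)\le r\}$ are compact. Let*
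$$\mu(u):=\inf\{g(y):y\in S,\ F(y)=u\},$$
*and let $D$ be the open set of points around which $\mu$ is finite and Lipschitzian. Then:*

(a) *$\operatorname{dom}\mu\setminus D$ is countably $(k-1)$-Lipschitzian;*

(b) *for each $m$, $\mu$ is of class $C^m$ on a dense open subset of $D$;*

(c) *$\mu$ is strictly differentiable at almost every point of $\operatorname{dom}\mu$. At these points it is semismooth and approximately starshaped, and its Fréchet, limiting and Clarke subdifferentials coincide.*

*Proof.* (a) In view of Theorem 3.2, it suffices to show that $u_0\in D$ when $u_0\in\operatorname{dom}\mu$ is not a critical value of $F$. Take $r>\max(|u_0|,\mu(u_0))$ and apply Theorem 2.3 at the points of the compact set $K_r\cap F^{-1}(u_0)$. We obtain $\kappa'>0$ and a neighborhood $U$ of $u_0$ such that
$$\mu(u)\le g(y)+\kappa'|u-F(y)|\qquad\forall u\in U,\ y\in K_r\cap F^{-1}(U).$$
Taking for $y$ a minimizer for $u_0$, we get $\mu<r$ near $u_0$. So the minimizers for all $u'$ near $u_0$ lie in $K_r$. Taking these for $y$, we get $\mu(u)\le\mu(u')+\kappa'|u-u'|$.

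(b) Let $U$ be a ball on which $\mu$ is Lipschitzian. Lemma 5.1 applies with $K=K_r$ and $r$ large.

(c) Keep $U$ and $K$, and put $P:=(F,g)$ and $\Gamma(u):=(u,\mu(u))$. Let $\xi\in\partial^-\mu(u)$ and let $y$ be a minimizer for $u$. Since $g\ge\mu\circ F$ on $S$, with equality at $y$, we have $(\xi,-1)\in N_P(y)$. Passing to limits, we get
$$\forall u\in U,\ \xi\in\partial\mu(u)\quad\exists y\in K:\qquad P(y)=\Gamma(u),\quad(\xi,-1)\in N_P(y).\tag{5.1}$$

For each triple $(Q,\varepsilon,\delta)$, the set of $u\in U$ such that the triple is admissible at $\Gamma(u)$ is closed in $U$. Almost every $u\in U$ is a point of differentiability of $\mu$ and a density point of each of these countably many sets to which it belongs. Fix such a point $u$. Put $\xi_0:=\nabla\mu(u)$ and $w_0:=(\xi_0,-1)$.

Let $(Q,\varepsilon,\delta)$ be admissible at $\Gamma(u)$, and let $w:=(\xi,-1)$ with $\xi\in\partial\mu(u)$. The triple is also admissible at points $\Gamma(u_i)$, where $u_i$ tends to $u$ from any prescribed direction. Apply (3.2) with $a=\Gamma(u_i)$ and with $y$ given by (5.1). In the limit,
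$$|\langle w,\tau\rangle|\le\varepsilon|w|_{Q^{-1}}|\tau|_Q\qquad\forall\tau\in w_0^\perp.$$
Hence $Q^{-1}w\notin w_0^\perp$, that is, $\langle w,Q^{-1}w_0\rangle\ne0$. As $Q$ ranges over a dense set of positive definite matrices, the vectors $\pm Q^{-1}w_0$ are dense in $\mathbb R^{k+1}$. So, for a dense set of pairs $(e,c)\in\mathbb R^k\times\mathbb R$,
$$\langle\xi,e\rangle\ne c\qquad\forall\xi\in\partial\mu(u).\tag{5.2}$$

Suppose $\partial\mu(u)$ contains some $\xi_1\ne\xi_0$. Choose such a pair with $\langle\xi_0,e\rangle<c<\langle\xi_1,e\rangle$. Take points $u_i\to u$ having Fréchet subgradients which tend to $\xi_1$, and set
$$\varphi_i(t):=\mu(u_i+te)-ct,\qquad T_i:=|u_i-u|^{1/2}+1/i.$$
For large $i$ we have $\varphi_i(t)>\varphi_i(0)$ for all small $t>0$. By differentiability at $u$, we also have $\varphi_i(-T_i)>\varphi_i(0)$. So $\varphi_i$ has a local minimizer $t_i\in(-T_i,T_i)$. The chain rule [20, Thm 10.6] gives $\xi_i'\in\partial\mu(u_i+t_ie)$ with $\langle\xi_i',e\rangle=c$. A cluster point of $(\xi_i')$ contradicts (5.2).

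Thus $\partial\mu(u)$ is a singleton, and $\mu$ is strictly differentiable at $u$ by [20, Thm 9.18]. The other properties follow from strict differentiability. □

Taking for $F$ and $g$ the two projections of $\mathbb R^k\times\mathbb R$, we get the following consequence.

**Corollary 5.3.** *Assertions (a), (b) and (c) hold for any proper lower semicontinuous function on $\mathbb R^k$ whose epigraph is a Łojasiewicz set.*

When the assumption bears only on the sums $f+p$, the penalty of Lemma 5.1 is not available. We use conjugacy instead.

**Lemma 5.4.** *Let $K$ be a closed ball and let $\varphi$ be proper and lower semicontinuous, with domain in $K$. Let $V$ be an open set such that, for $v\in V$, all minimizers of $\varphi-\langle v,\cdot\rangle$ lie in $\operatorname{int}K$. Assume:*

(M) *if $p$ is a polynomial and $(y_i)$ is a sequence of local minimizers of $\varphi+p$ converging to $y\in\operatorname{int}K\cap\operatorname{dom}\varphi$, with $\varphi(y_i)\to\varphi(y)$, then $(\varphi+p)(y_i)=(\varphi+p)(y)$ for large $i$.*

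*Then, for each $m$, $\varphi^*$ is of class $C^m$ on a dense open subset of $V$.*

*Proof.* Let $I$ be an open interval with $v_0+Ie\subset V$, where $e\neq0$. Set
$$h(t):=\inf\{\varphi(y)-\langle v_0,y\rangle:\ \langle e,y\rangle=t\}.$$
Then $h$ is lower semicontinuous, has a bounded domain, and $h^*(s)=\varphi^*(v_0+se)$. By Lemma 4.4, it suffices to show that, for each $m\geq2$, $h^*$ is of class $C^m$ on a subinterval of $I$.

Let $M(s)$ be the set of minimizers of $h_s(t):=h(t)-st$, so that $\partial h^*(s)=\operatorname{co}M(s)$. If $t\in\operatorname{dom}h$ is a local minimizer of $h-\pi$ for a polynomial $\pi$, then any $y$ realizing $h(t)$ is a local minimizer of $\varphi-\langle v_0,\cdot\rangle-\pi(\langle e,\cdot\rangle)$. We call such a point $y$ a *lift* of $t$.

*Step 1.* Let $A_j$ be the set of $s\in I$ such that $h_s$ has no local minimizer $t$ with $0<h_s(t)-\min h_s<1/j$. Suppose some $s$ lies in no $A_j$. The lifts of the corresponding local minimizers cluster at a global minimizer of $\varphi-\langle v_0+se,\cdot\rangle$, with convergence of the values. This contradicts (M). So some $A_j$ is dense in an open subinterval $I'$.

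We claim that $M(s)$ is convex for $s\in I'$. Suppose $t_1<\tau<t_2$ with $t_1,t_2\in M(s)$ and $\tau\notin M(s)$. For $s'$ slightly larger than $s$, the minimum of $h_{s'}$ on $(-\infty,\tau]$ is attained at some $t'<\tau$, which is a local minimizer. We have $h_{s'}(t')>h_{s'}(t_2)$, while $h_{s'}(t')-\min h_{s'}\to0$ as $s'\to s$. So all $s'$ slightly larger than $s$ lie outside $A_j$, a contradiction.

*Step 2.* If $h^*$ is affine on a subinterval of $I'$, we are done. Otherwise $h^*$ is strictly convex on $I'$, and $J:=\partial h^*(I')$ is an open interval. Since $M=\partial h^*$ on $I'$, we have $h=h^{**}$ on $J$. Thus $h$ is convex and of class $C^1$ on $J$, with $h'(J)=I'$.

Moreover, $h$ is non-oscillating on $J$. Otherwise some $h-\pi$ has local minimizers $t_i\to t_0\in J$ with $(h-\pi)(t_i)<0=(h-\pi)(t_0)$. By continuity of $h$ and lower semicontinuity of $\varphi$, their lifts cluster at a point $y$ realizing $h(t_0)$, with convergence of the values of $\varphi$. As $t_0\in M(h'(t_0))$, we have $y\in\operatorname{int}K$. This contradicts (M).

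For small $\lambda>0$, the function $h'(t)-\lambda t$ is not nonincreasing on $J$. By Lemma 4.2 and Proposition 4.3, there is an open subinterval $J'$ on which $h$ is of class $C^m$ and $h''\ge\lambda$. Then $h^*$ is of class $C^m$ on $h'(J')$. □

**Theorem 5.5.** *Let $f$ be stably Łojasiewicz and let $m\ge2$.*

(a) *The conjugate $f^*$ is of class $C^m$ on a dense open subset of $\operatorname{int}\operatorname{dom}f^*$. For $v$ in that subset, $f-\langle v,\cdot\rangle$ has a unique minimizer, which is a $C^{m-1}$ function of $v$.*

(b) *If $\partial^-f$ has nonempty values on an open set $O$, then $f$ is of class $C^m$ on a dense open subset of $O$.*

*Proof.* (a) Near a point of $\operatorname{int}\operatorname{dom}f^*$, the functions $f-\langle v,\cdot\rangle$ are uniformly coercive. So their minimizers lie in the interior of a fixed closed ball $K$. The function $f+\iota_K$ satisfies (M) by (2.1), and Lemma 5.4 applies. Any minimizer belongs to $\partial f^*(v)$, which gives the last assertion.

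(b) The sets $\{x\in O:f(y)\ge f(x)-j|y-x|\ \ \forall y\in B(x,1/j)\}$ are closed in $O$ and cover it. So each nonempty open subset of $O$ contains a closed ball $K$, with center $x$, on which $f$ is Lipschitzian. Define $\varphi:=\lambda|\cdot-x|^2-f$ on $K$ and $\varphi:=+\infty$ elsewhere. For large $\lambda$ and $|v|<1$, the minimizers of $\varphi-\langle v,\cdot\rangle$ lie in $\operatorname{int}K$.

At a local minimizer $y\in\operatorname{int}K$ of $\varphi+p$, both $f$ and $-f$ have Fréchet subgradients. So $f$ is differentiable at $y$, and the gradient of $f-\lambda|\cdot-x|^2-p$ vanishes there. Thus (2.1) implies (M), and $\varphi^*$ is of class $C^m$ on a nonempty open subset $V'$ of $B(0,1)$.

For $v\in V'$, the minimizer $y(v)=\nabla\varphi^*(v)$ satisfies $\nabla\varphi(y(v))=v$. So $y(\cdot)$ is injective, and by the constant rank theorem its derivative is invertible somewhere. Near such a point, $y(\cdot)$ is a $C^{m-1}$ diffeomorphism with inverse $\nabla\varphi$. Hence $f$ is of class $C^m$ on a nonempty open subset of $K$. □

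**Remark 5.6.** Assertion (b) covers finite convex functions, differentiable functions and Clarke regular Lipschitzian functions. Thus, if such a function is of class $C^m$ on no open set for some $m$, then one of its polynomial perturbations violates (2.1) at some point, whatever the exponent. We do not know whether subdifferentiability can be replaced by finiteness in (b).

## 6 The Structure of Łojasiewicz Sets

To apply Lemma 5.1 to the set itself, we first have to find Lipschitz graphs in it.

**Proposition 6.1.** *Let $O$ be a nonempty relatively open subset of a Łojasiewicz set $S$, and let $k$ be the largest rank of $S$ at the points of $O$. Around some point of $O$, the set $S$ coincides with a Lipschitz graph of dimension $k$.*

*Proof.* Let $x_0\in O$ have rank $k$. Choose orthonormal coordinates $y=(u,z)\in\mathbb R^k\times\mathbb R^{n-k}$ such that $x_0$ is not critical for $T(u,z):=u$. Take $\kappa\ge1$ and $\rho>0$ as in Theorem 2.3. Increasing $\kappa$ and decreasing $\rho$, we may assume that $O_0:=S\cap B(x_0,\rho)$ is contained in $O$ and that
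$$|\xi|\le\kappa|\zeta|\qquad\forall y\in O_0,\ (\xi,\zeta)\in N(S,y).\tag{6.1}$$

Fix a coordinate $z_i$. We claim that each nonempty open subset $O_1$ of $O_0$ contains a nonempty open subset $O_2$ on which $z_i$ is determined by $u$.

Let $P(y):=(u,z_i)$ and let $K$ be the closure of $O_1$. By maximality of $k$, each $y\in O_1$ is $P$-critical. By (6.1), there is $w_y\in N_P(y)$ of the form $\pm(\xi,1)$ with $|\xi|\le\kappa$.

Consider the positive definite matrices $Q$ such that, for all $|\xi|\le\kappa$, the vector $Q^{-1}(\xi,1)$ is a multiple of some $(q,1)$ with $|q|<1/(4\kappa)$. They form an open set, which contains $\operatorname{diag}(I,\lambda)$ for small $\lambda>0$. So, for each $x\in O_1$, some triple with such a matrix is admissible at $P(x)$. By Baire's theorem, a single such triple $(Q,\varepsilon,\delta)$ is admissible at $P(x)$ for all $x$ in a set $S\cap B(x_1,2\sigma)\subset O_1$. Here $x_1\in S$, and we may assume $4\sigma<\min(\delta,\rho)$. Put $O_2:=S\cap B(x_1,\sigma)$.

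Suppose $x,y\in O_2$ satisfy $Tx=Ty$ and $\Delta:=z_i(x)-z_i(y)\ne0$. Let $(q,1)$ be proportional to $Q^{-1}w_y$. Starting from $x^0:=x$ and $s_0:=0$, set $s_{l+1}:=z_i(x^l)-z_i(y)$. Then use Theorem 2.3 to choose $x^{l+1}\in S$ with
$$Tx^{l+1}=Ty+s_{l+1}q,\qquad|x^{l+1}-x^l|\le\tfrac14|s_{l+1}-s_l|.$$
By induction, $|s_{l+1}-s_l|\le4^{-l}|\Delta|$ and $|x^l-x|\le|\Delta|/3<\sigma$, so the construction can be continued. The limits $x'\in S\cap B(x_1,2\sigma)$ and $s$ of these sequences satisfy
$$P(x')-P(y)=s\,(q,1),\qquad|s-\Delta|\le|\Delta|/3.$$
Thus $P(y)-P(x')$ is a nonzero multiple of $Q^{-1}w_y$. This is the equality case of the Cauchy–Schwarz inequality, and it contradicts (3.2) with $a=P(x')$. The claim is proved.

Applying the claim to $z_1,\dots,z_{n-k}$ in turn, we get a nonempty open subset of $O_0$ on which $T$ is injective. By Theorem 2.3, the inverse map is defined and $\kappa$-Lipschitzian near the image of any point of that subset. □

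We can now state the main result.

**Theorem 6.2.** *Let $S\subset\mathbb R^n$ be a Łojasiewicz set and let $d$ be its largest rank. Then:*

(a) *for each $m$, the points around which $S$ is a submanifold of class $C^m$ form a dense open subset of $S$;*

(b) *in the filtration by closed sets $\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_d=S$, each $\Sigma_j$ is covered by countably many Lipschitz graphs of dimension $j$;*

(c) *the Hausdorff dimension and the topological dimension of $S$ are both equal to $d$.*

*Proof.* (a) Openness is clear. By Proposition 6.1, each nonempty open subset of $S$ contains a relatively open set which is the graph of a Lipschitzian map $\gamma$ over an open ball of some $\mathbb R^k$. If $k=0$ or $k=n$ there is nothing to prove. Otherwise, let $K$ be the part of this graph over a smaller closed ball. Each component $\gamma_i$ is the marginal function of Lemma 5.1 for $F(u,z)=u$ and $g(u,z)=z_i$. So each $\gamma_i$ is of class $C^m$ on a dense open subset of that ball, and the same is true of $\gamma$.

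(b) This is Corollary 3.4.

(c) By (b), the Hausdorff dimension is at most $d$. By Proposition 6.1 with $O=S$, the topological dimension is at least $d$. The latter never exceeds the former ([14, Ch. VII]). □

The last two examples mark the limits of this statement. Both rely on the following observation. Let $\gamma:\mathbb R\to\mathbb R$ be of class $C^1$ and let $p$ be a polynomial on $\mathbb R^2$. The distance from $-\nabla p$ to the normal line of the graph of $\gamma$ is
$$|\psi'|/(1+\gamma'^2)^{1/2},\qquad\text{where }\psi(t):=p(t,\gamma(t)).$$
Hence (2.1) holds at $(t_0,\gamma(t_0))$, with $\theta=1$, provided that on each side of $t_0$ the derivative $\psi'$ is asymptotic to a nonzero multiple of a power of $t-t_0$.

**Example 6.3.** Let $(q_j)_{j\ge2}$ be a dense sequence of distinct real numbers. Put $\varepsilon_j:=(j!)^{-2}(1+|q_j|)^{-j}$ and
$$\gamma(t):=e^t+\sum_{j\ge2}\varepsilon_j\max(t-q_j,0)^j.$$
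The sum over $j>m$ is of class $C^m$. So $\gamma$ is of class $C^1$, but it is not of class $C^j$ around $q_j$. For each $t_0$ and $m$, it is of class $C^m$ on closed intervals to the left and to the right of $t_0$.

Its one-sided Taylor series at $t_0$ are those of entire functions $e^t+\sum_{j\in A}\varepsilon_j(t-q_j)^j$, for suitable index sets $A$. The last sum is bounded by $\exp(2\sqrt{1+|t|})$. So these entire functions are not polynomials, and hence are not algebraic. Therefore $\psi-\psi(t_0)$ has nonzero one-sided Taylor series for each nonconstant $p$. The graph of $\gamma$ is thus a Łojasiewicz set which is nowhere a submanifold of class $C^\infty$.

**Example 6.4.** Let $C\subset\mathbb R$ be a Cantor set of positive measure. On each component $(a,b)$ of its complement, let $\chi$ be a positive multiple of $\exp\left(-\frac1{t-a}-\frac1{b-t}\right)$, and let $\chi=0$ on $C$. With small enough multiples, $\chi$ is of class $C^\infty$ and flat on $C$. Let $S$ be the union of the graphs of $e^t$ and $e^t+\chi(t)$.

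For a nonconstant polynomial $p$, the function $p(t,e^t+\chi(t))$ has a nonconstant Taylor series at each point of $C$, because $e^t$ is not algebraic. So it is constant on no component of the complement. Being analytic there, it has a nonconstant Taylor series everywhere. The same holds for $p(t,e^t)$. Each normal to $S$ is normal to one of the two graphs, so $S$ is a Łojasiewicz set. It fails to be a manifold at every point above $C$, that is, on a set of positive length. In particular, $S$ has no locally finite stratification into $C^1$ manifolds.
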